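\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Least Favorable Distribution of Untruncated
Variance Weighted KS Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Variance weighted Kolmogorov-Smirnov statistics for conditional moment
inequalities use only those intervals whose estimated variance exceeds a
cutoff. This paper finds the least favorable null distribution when the cutoff
is removed, for a scalar covariate and a moment function that is bounded below
by a conditionally symmetric variable. With no conditions on moments,
heteroskedasticity or the covariate distribution, it is asymptotically the
distribution of the largest of $3n$ independent standard normal variables. For
a fixed symmetric distribution with four moments, the factor $3$ becomes the
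mean of $3$ divided by the conditional kurtosis. The results rest on a maximal
inequality for Rademacher sums that is uniform in the weights and has an
asymptotically sharp constant.
\end{abstract}

\section{Introduction}

This paper finds the least favorable null distribution of the variance weighted
Kolmogorov-Smirnov (KS) statistic of \citet{a12} when its truncation is removed.
That paper measures the covariate on a scale of accumulated variance. After this
change of scale, heteroskedasticity enters the limit only through the ratio of
the total variance to the truncation point. With no truncation the ratio is
infinite, and the way in which the variance is divided among the observations
starts to matter. Which division is the worst, and how large a critical value
does it require?

We answer this for moment functions that are bounded below by a conditionally
symmetric variable. The $n(n+1)/2$ intervals determined by the data never count,
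asymptotically, for more than $3n$ independent normal tests, and observations of
equal magnitude attain the bound. Thus $\Phi^{-1}((1-\alpha)^{1/(3n)})$ is a
critical value with asymptotic size exactly $\alpha$, uniformly over all such
distributions. The test has no tuning parameter. We also obtain the limit under
any fixed symmetric distribution with four moments. With normal errors, the
statistic behaves like the maximum of exactly $n$ independent normal variables.

The closest results for conditional moment inequalities are those of
\citet{a12} and \citet{ac16}, which build on \citet{a14}. The first assumes
bounded data and intervals with many more than $(\log n)^5$ observations. The
second assumes exponential moments and lowers this to $(\log n)^4$.
\citet{c18} obtains critical values for a related statistic by simulation. These
papers allow skewed errors, and the last two allow several covariates. We give
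up that generality, and in return drop the truncation and all regularity
conditions. An example below shows that some restriction on skewness is then
unavoidable.

The closest probabilistic result is due to \citet{kw14}. They find the limit law
of the largest standardized increment of a random walk with iid light tailed
steps and \emph{known} variance, extending the Gaussian result of \citet{sv95}.
Their Theorem 1.2 and the accompanying discussion cover steps equal to $\pm1$,
where estimating the variance makes no difference. The limit in that one case,
and the role of intervals with about $(\log n)^2$ observations, are therefore
theirs. What is new here is that no other magnitudes do worse, together with the
limit for other distributions when the variance is estimated on each interval.
For self-normalized increments, \citet{cs94} give a strong law of
Erd\H{o}s-R\'enyi type.

Conditioning on the magnitudes of symmetric data goes back to \citet{e69}. For a
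single interval, \citet{bd15} bound the resulting tail by $3.18$ times the normal
tail. \citet{w22} and \citet{wp22} combine bounds of this kind with Bonferroni's
inequality to scan heteroskedastic symmetric data over a sparse family of
intervals. For the family of all intervals, that argument gives a multiple of
$n^2$ times the normal tail. We know of no earlier bound of order $n$ that holds
for all magnitudes.

\section{Setup}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be iid pairs of real random variables. The null
hypothesis is
\begin{align}\label{null}
P(Y_i<-y|X_i)\le P(Y_i>y|X_i)\quad\text{for all } y\ge0,\ \text{a.s.}
\end{align}
This implies $E(Y_i|X_i)\ge0$ when the mean exists. It holds whenever
$Y_i\ge\varepsilon_i$ for some $\varepsilon_i$ that is symmetric about zero given
$X_i$. For example, let $W_i^*=\theta_1+\theta_2X_i+\varepsilon_i$, and suppose
that only an upper bound $W_i^H\ge W_i^*$ is observed. Then
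$Y_i=W_i^H-\theta_1-\theta_2X_i$ satisfies (\ref{null}), however the bound is
generated. For the median regression moment
$Y_i=I(\theta_1+\theta_2X_i\le W_i^H)-1/2$, (\ref{null}) is equivalent to
$E(Y_i|X_i)\ge0$, and no symmetry of the latent error is needed.

Write $E_n$ for the sample mean. For an interval $B$, let $\hat\sigma^2(B)$ be
$E_nY_i^2I(X_i\in B)-[E_nY_iI(X_i\in B)]^2$. The statistic is
\begin{align*}
T_n=\left|\inf_{B:\,\hat\sigma(B)\ge\underline\sigma_n}
\frac{E_nY_iI(X_i\in B)}{\hat\sigma(B)}\right|_-,
\end{align*}
where $|x|_-=\max(-x,0)$, $0/0=0$ and $\underline\sigma_n\ge0$ is nonrandom. The
case of main interest is $\underline\sigma_n=0$. We use the increasing
transformation $R_n=\sqrt n\,T_n/(1+T_n^2)^{1/2}$, which is the positive part of
the largest value of
\begin{align*}
Z(B)=\frac{-\sum_iY_iI(X_i\in B)}{\{\sum_iY_i^2I(X_i\in B)\}^{1/2}}
\end{align*}
over the same intervals. The difference between $R_n$ and $\sqrt nT_n$ is of
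order $R_n^3/n$, so it does not affect any limit below. Let $\Phi$ be the
standard normal distribution function and $\bar\Phi=1-\Phi$.

\section{Least Favorable and Asymptotic Distributions}

The first theorem identifies the worst case.

\begin{theorem}\label{lf}
There are absolute constants $C$ and $u_0$ such that, for every distribution
satisfying (\ref{null}), every $n$, every $\underline\sigma_n\ge0$ and every
$u\ge u_0$,
\begin{align*}
P(R_n<u)\ge\Phi(u)^{3n(1+Cu^{-1/2})}.
\end{align*}
If $\underline\sigma_n=0$, then, with the infimum over all distributions
satisfying (\ref{null}),
\begin{align*}
\sup_u\left|\inf_PP(R_n\le u)-\Phi(u)^{3n}\right|\to0.
\end{align*}
\end{theorem}

In terms of independent fair signs $\xi_k$ and arbitrary real weights $a_k$, the
results of this section give
\begin{align*}
\lim_{u\to\infty}\ \sup_{n,\,a_1,\ldots,a_n}\ \frac1{n\bar\Phi(u)}
P\left(\max_{1\le i\le j\le n}
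\frac{a_i\xi_i+\cdots+a_j\xi_j}{(a_i^2+\cdots+a_j^2)^{1/2}}\ge u\right)=3.
\end{align*}
The upper bound is Lemma \ref{max} in the appendix. For the lower bound, take
equal weights in Theorem \ref{limit} below, with $n\bar\Phi(u)$ tending to a
small constant.

The following informal calculation explains the constant. On the variance scale,
the intervals of length about $v$ contribute $(u^4/4)v^{-2}dv$ effective tests
per unit of variance. For Brownian motion this is not integrable at zero, which
is why truncation is needed. For signs with a common weight $a$, the tail
probability of such an interval is smaller than the normal tail by a factor of
about $\exp\{-u^4a^2/(12v)\}$. One observation carries variance $a^2$, so it
accounts for
\begin{align*}
a^2\int_0^\infty\frac{u^4}{4v^2}\exp\left(-\frac{u^4a^2}{12v}\right)dv=3
\end{align*}
tests, whatever the value of $a$. The proof uses Jensen's inequality to show that
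mixing unequal weights can only lower this number. The next theorem says by how
much.

\begin{theorem}\label{limit}
Suppose that
\begin{itemize}
\item[(i)] $X_i$ has a continuous distribution function.
\item[(ii)] $Y_i$ is symmetric about zero given $X_i$, and $0<EY_i^4<\infty$.
\item[(iii)] $n\underline\sigma_n^2/(\log n)^2\to\gamma\in[0,\infty)$.
\end{itemize}
Let $m_p(x)=E(Y_i^p|X_i=x)$ and
\begin{align*}
\rho_\gamma=3E\left[\frac{m_2(X_i)^2}{m_4(X_i)}
\left\{1-\exp\left(-\frac{m_4(X_i)}{3\gamma m_2(X_i)}\right)\right\}\right],
\end{align*}
where the term in braces is one if $\gamma=0$ and the integrand is zero where
$m_2=0$. Then $\sup_u|P(R_n\le u)-\Phi(u)^{n\rho_\gamma}|\to0$. Equivalently, for
every $r$,
\begin{align*}
P\left(\sqrt nT_n\le(2\log n)^{1/2}+
\frac{-\frac12\log\log n+\log\rho_\gamma-\log(2\pi^{1/2})+r}{(2\log n)^{1/2}}
\right)\to\exp(-e^{-r}).
\end{align*}
When $\gamma=0$, this remains true with $\rho_0$ replaced by
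\begin{align*}
\hat\rho=\frac3n\sum_F\frac{(\sum_{i\in F}Y_i^2)^2}{\sum_{i\in F}Y_i^4},
\end{align*}
where $F$ runs over successive blocks of $\ell_n$ observations in the order of
the $X_i$, with $\ell_n\to\infty$ and $\ell_n/n\to0$.
\end{theorem}

Without truncation, then, the conditional variance disappears from the limit and
the conditional kurtosis takes its place. We have $\rho_0=1$ for normal errors,
$5/3$ for uniform errors and $1/2$ for Laplace errors, under any positive
measurable scale function that satisfies (ii). By the Cauchy-Schwarz inequality,
$\rho_0=3$ if and only if $|Y_i|$ is a positive function of $X_i$.

The coefficient of the iterated logarithm is $-1/2$. It is $3/2$ in \citet{a12},
and it is $1/2$ for normal data with known variance \citep{sv95}. For normal
data, estimating the variance separately on each interval therefore
\emph{reduces} the effective number of tests by a factor of order $\log n$.

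The last theorem connects these results with the truncated case. Define
\begin{align*}
\hat N_n(u)=3\sum_{i=1}^n\left\{1-\exp\left(-\frac{u^4Y_i^2}
{12n\underline\sigma_n^2}\right)\right\},
\end{align*}
read as three times the number of nonzero $Y_i$ when $\underline\sigma_n=0$.

\begin{theorem}\label{trunc}
Suppose that (\ref{null}) holds. Let $0<\alpha<1$ and $\underline u\ge u_0$, and
let $\hat u$ be the smallest $u\ge\underline u$ with
$\Phi(u)^{\hat N_n(u)}\ge1-\alpha$. Then, for every $n$ and
$\underline\sigma_n\ge0$,
\begin{align*}
P(R_n\ge\hat u)\le\alpha(1+C\underline u^{-1/2}).
\end{align*}
\end{theorem}

With $\hat c_n=E_nY_i^2/\underline\sigma_n^2$, we have
$\hat N_n(u)\le\min(3n,\hat c_nu^4/4)$. The critical value of \citet{a12},
computed from this $\hat c_n$, is the asymptotic solution of
$\hat c_nu^4\bar\Phi(u)/4=-\log(1-\alpha)$. Under (\ref{null}) it is therefore
asymptotically valid whenever $\hat c_n\to\infty$ in probability, with no
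condition on moments or on how fast the truncation point shrinks. By Theorem
\ref{limit}, $\hat N_n$ is asymptotically exact throughout the range (iii) when
(i) and (ii) hold and $|Y_i|$ is a function of $X_i$.

Two limitations should be noted. First, we have not evaluated $C$ and $u_0$, so
the critical values are justified asymptotically. Second, (\ref{null}) cannot be
replaced by $E(Y_i|X_i)\ge0$. Let $Y_i$ be independent of a continuous $X_i$ and
equal to $-1$ or $2$ with probabilities $2/3$ and $1/3$. The longest run of
$-1$'s has length $(1+o_P(1))\log n/\log(3/2)$. The untruncated $R_n^2$ then
exceeds $2.4\log n$ with probability tending to one.

\section{Conclusion}

Under a one sided symmetry condition, the variance weighted KS test with a scalar
covariate needs neither truncation nor regularity conditions. Searching over all
intervals costs at most three independent tests per observation, and equal
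magnitudes are least favorable. Under a fixed symmetric distribution with four
moments, the cost is three times the mean inverse kurtosis.

\section*{Appendix: Proofs}

We first treat fixed weights and random signs. The intervals are grouped into
small squares on the variance scale. Lemma \ref{square} estimates the probability
of an exceedance in one square, and Lemma \ref{sum} adds these estimates over the
squares. The grouping is in the tradition of the double sum method of
\citet{p69}, as used by \citet{kw14}. It also resembles the pair decomposition of
\citet{ck95}. Throughout, $u$ exceeds a large absolute constant, and $C$ denotes
absolute constants.

Let $a_1,\ldots,a_n\ge0$, let $\xi_1,\ldots,\xi_n$ be independent fair signs, and
put
\begin{align*}
S_j=\sum_{k\le j}a_k\xi_k,\qquad t_j=\sum_{k\le j}a_k^2,\qquad
Z_{ij}=\frac{S_j-S_i}{(t_j-t_i)^{1/2}}\quad(0\le i<j\le n).
\end{align*}
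Let $N(u,\tau)=3\sum_k\{1-\exp(-u^4a_k^2/(12\tau))\}$, with
$N(u,0)=3\#\{k:a_k>0\}$. By concavity,
\begin{align}\label{concave}
N(cu,\tau/c')\le c^4c'N(u,\tau)\qquad(c,c'\ge1).
\end{align}
Let $h(x)=x^2/2-\log\cosh x$. Since $h''(x)=\tanh^2x$ lies between $x^2/(1+x^2)$
and $x^2$,
\begin{align}\label{hbound}
\frac{\min(x^2,x^4)}{24}\le\frac{x^4}{12(1+x^2)}\le h(x)\le\frac{x^4}{12}.
\end{align}

Set $D=\lceil u^{4/3}\rceil$ and $b=1+2/D$. Consider squares $Q=J\times J'$,
where $J$ and $J'$ are half open dyadic intervals of a common length $\Delta$,
and $J'$ lies to the right of $J$ at distance at least $D\Delta$. The maximal
such squares partition $\{(s,t):s<t\}$, and from now on a square means one of
these. By maximality, the distance between its sides is at most $(2D+2)\Delta$.

Call $Q$ \emph{occupied} if it contains some $(t_i,t_j)$. Sums over $Q$ run over
occupied squares. For such a square, let $i_0$ be the largest index with
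$t_{i_0}\in J$, and let $j_0$ be the smallest with $t_{j_0}\in J'$. The
\emph{core} of $Q$ is $\{i_0+1,\ldots,j_0\}$. Define
\begin{align*}
v=v_Q=t_{j_0}-t_{i_0},\quad x_k=\frac{ua_k}{\sqrt v},\quad
K=\frac{u^2\Delta}v,\quad w_Q=\frac{K^2}4,\quad
H_Q=\sum_{k\in\text{core}}h(x_k).
\end{align*}
Then $D\Delta\le v\le4D\Delta$, so $K$ is of exact order $u^{2/3}$. If
$(s,t)\in Q$, $z=t-s$ and $k$ is in the core, then
\begin{align}\label{geom}
v/b\le z\le bv,\qquad s-z/D\le t_k\le t+z/D.
\end{align}
For fixed $k$ and $z$, the second condition confines $s$ to an interval of length
$bz$.

Let $A_Q$ be the event that $Z_{ij}\ge u$ for some $(t_i,t_j)\in Q$. For fixed
$0<\epsilon<1/2$, form $Q^-$ by removing a piece of length $\epsilon\Delta$ from
the left end of $J$ and from the right end of $J'$. Define $A_Q^-$ in the same
way from $Q^-$.

\begin{lemma}\label{square}
(a) Every occupied square satisfies
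\begin{align*}
P(A_Q)\le\bar\Phi(u)\,w_Q\left(e^{-H_Q}+Cu^{-1/2}e^{-H_Q/2}\right).
\end{align*}
(b) Suppose also that $H_Q\le u^{1/2}$, that $J\cup J'\subset[0,t_n]$, and that
$\sum x_k^4\le\delta\le1$, where the sum is over the $k$ for which
$[t_{k-1},t_k]$ meets $J\cup J'$. Then, uniformly as $u\to\infty$ and
$\delta\to0$,
\begin{align*}
P(A_Q^-)\ge\{(1-\epsilon)^2-o(1)\}\,\bar\Phi(u)\,w_Qe^{-H_Q}.
\end{align*}
\end{lemma}

\begin{proof}
Write $H=H_Q$ and $W=\sum_{k\in\text{core}}x_k\xi_k$, and let
\begin{align*}
U=\max_{i:\,t_i\in J}\sum_{k=i+1}^{i_0}(x_k\xi_k-x_k^2/2),\qquad
U'=\max_{j:\,t_j\in J'}\sum_{k=j_0+1}^{j}(x_k\xi_k-x_k^2/2).
\end{align*}
The three variables are independent, and $U,U'\ge0$. If $(t_i,t_j)\in Q$, then
$t_j-t_i=v(1+d)$ with $0\le d\le2/D$, and $Z_{ij}\ge u$ means
$\sum_{i<k\le j}x_k\xi_k\ge u^2\sqrt{1+d}$. The sum of $x_k^2$ over the indices in
$(i,j]$ outside the core is $u^2d$. Since
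$1+d/2-d^2/8\le\sqrt{1+d}\le1+d/2$,
\begin{align}\label{sandwich}
\{W+U+U'\ge u^2\}\subset A_Q\subset\{W+U+U'\ge u^2-u^{-2/3}\}.
\end{align}

Let $\tilde P$ have density $\prod_ke^{x_k\xi_k}/\cosh x_k$ with respect to $P$.
With $f(z)=e^{-z}I(z\ge0)$, we have, for every real $y$,
\begin{align}\label{tilt}
P(W\ge u^2-y)=e^{y-H-u^2/2}\,\tilde Ef(W-u^2+y).
\end{align}
Under $\tilde P$, $W$ has mean $\tilde m=\sum x_k\tanh x_k$ and variance
$\tilde s^2=\sum x_k^2/\cosh^2x_k$, with sums over the core. Both lie in
$[u^2-24H,u^2]$ by (\ref{hbound}). The third absolute central moments of the
summands add up to at most
\begin{align*}
2\sum x_k^3/\cosh^2x_k\le2\sum x_k\min(x_k,x_k^2)\le Cu\sqrt H,
\end{align*}
by the Cauchy-Schwarz inequality and (\ref{hbound}). Since $f$ has total
variation two, the Berry-Esseen theorem gives, for $H\le u$,
\begin{align}\label{be}
\left|\tilde Ef(W-u^2+y)-\int_0^\infty\frac{e^{-z}}{\tilde s}\,
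\Phi'\!\left(\frac{z+u^2-y-\tilde m}{\tilde s}\right)dz\right|
\le\frac{C\sqrt H}{u^2}.
\end{align}
Hence $u\sqrt{2\pi}\,\tilde Ef(W-u^2+y)\le1+C(1+H^2)/u$. The same bound holds for
$H>u$ because $f\le1$. By (\ref{tilt}), for every real $y$,
\begin{align}\label{core}
P(W\ge u^2-y)\le e^y\,\bar\Phi(u)\left(e^{-H}+Cu^{-1}e^{-H/2}\right).
\end{align}

Next consider the martingale, started at one, formed by the successive products
of $e^{x_k\xi_k}/\cosh x_k$ over the indices $k=i_0,i_0-1,\ldots$ that enter $U$.
Let $\Lambda$ be its final value and $\Lambda^*$ its maximum, so that
$e^U\le\Lambda^*$. Integrating Doob's maximal inequality and then applying
Jensen's inequality under $\tilde P$ gives the bound of \citet{h08},
\begin{align*}
E\Lambda^*\le1+E\Lambda\log\Lambda^*\le1+E\Lambda\log\Lambda+\log E\Lambda^*.
\end{align*}
Here $E\Lambda\log\Lambda=\sum(x_k\tanh x_k-\log\cosh x_k)\le\sum x_k^2/2\le K/2$.
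Using $\log z\le z/2$ we first get $E\Lambda^*\le K+2$, and then
\begin{align*}
Ee^U\le K/2+1+\log(K+2)\le(1+Cu^{-1/2})K/2.
\end{align*}
The same holds for $U'$. Part (a) follows from (\ref{sandwich}) and (\ref{core})
by conditioning on $U$ and $U'$.

For (b), every step $[t_{k-1},t_k]$ that meets $J\cup J'$ has length
$x_k^2\Delta/K\le\Delta/K$. Thus $(t_{i_0},t_{j_0})\in Q^-$. Redefine $U$ and $U'$
using the sides of $Q^-$. The first inclusion in (\ref{sandwich}) then holds for
$A_Q^-$. The indices entering $U$ satisfy
$(1-\epsilon)K-2\le\sum x_k^2\le(1-\epsilon)K$. Let $L$ be the final value of the
walk whose maximum is $U$. Under $\tilde P$, it has mean $(1-\epsilon)K/2+O(1)$
and variance at most $K$. When the walk first exceeds $y\ge0$, the martingale
above is at most $\exp(y+\delta^{1/4}+\delta/12)$. Therefore
$e^yP(U>y)\ge e^{-2\delta^{1/4}}\tilde P(L>y)$, and integrating over
$0\le y\le K$ gives
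\begin{align*}
Ee^{\min(U,K)}\ge e^{-2\delta^{1/4}}\tilde E\min(L,K)
\ge e^{-2\delta^{1/4}}\left\{(1-\epsilon)K/2-C\sqrt K\right\}.
\end{align*}
The same holds for $U'$. Since $K=o(u)$ and $H\le u^{1/2}$, (\ref{tilt}) and
(\ref{be}) give $P(W\ge u^2-y)=(1+o(1))e^{y-H}\bar\Phi(u)$ uniformly in
$0\le y\le2K$. Apply this with $y=\min(U,K)+\min(U',K)$ and take expectations.
\end{proof}

The next lemma contains the extremal step. It charges the contribution of each
square to the observations in its core.

\begin{lemma}\label{sum}
For $\beta\in\{1/2,1\}$ and $\tau\ge0$,
\begin{align}\label{large}
\sum_{Q:\,v_Q\ge\tau}w_Qe^{-\beta H_Q}\le(\beta^{-1}+C/u)N(u,\tau).
\end{align}
For $\tau>0$,
\begin{align}\label{small}
\sum_{Q:\,v_Q\le\tau}w_Qe^{-H_Q}\le
C\sum_{k:\,a_k>0}\left(e^{-u^4a_k^2/(24\tau)}+u^{-2}\right).
\end{align}
\end{lemma}

\begin{proof}
Let $g(p)=u^4p/\{12(1+u^2p)\}$, which is increasing. The numbers $p_k=a_k^2/v_Q$
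sum to one over the core, and $H_Q\ge\sum p_kg(p_k)$ by (\ref{hbound}). By
Jensen's inequality,
\begin{align*}
w_Qe^{-\beta H_Q}\le\sum_{k\in\text{core}}w_Qp_ke^{-\beta g(p_k)}.
\end{align*}
Fix $k$ with $a_k>0$. For $(s,t)\in Q$, write $z=t-s$ and $p=a_k^2/(bz)$. By
(\ref{geom}), $p_k/b^2\le p\le p_k$ and
\begin{align*}
w_Qp_ke^{-\beta g(p_k)}\le\frac{u^4b^3}4\iint_Q\frac{a_k^2}{z^3}
e^{-\beta g(p)}\,ds\,dt.
\end{align*}
Sum over the squares that have $v_Q\ge\tau$ and have $k$ in their core. They are
disjoint, and for each $z$ the variable $s$ ranges over a set of length at most
$bz$. Also $p\le\min(1,a_k^2/\tau)$. Substituting $y=u^4p/12$, we find that the
total charged to $k$ is at most
\begin{align}\label{charge}
3b^5\int_0^{y_k}\exp\left(-\frac{\beta y}{1+12y/u^2}\right)dy,\qquad
y_k=\frac{u^4}{12}\min(1,a_k^2/\tau).
\end{align}
For $y\le u^2/12$ the integrand is at most $e^{-\beta y}+12u^{-2}y^2e^{-y/4}$. For
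larger $y$ it is at most $e^{-u^2/48}$. The integral is therefore at most
\begin{align*}
\int_0^{y_k}e^{-\beta y}dy+Cu^{-2}\min(y_k,1)
\le(\beta^{-1}+Cu^{-2})(1-e^{-y_k}).
\end{align*}
Summing over $k$ proves (\ref{large}). For (\ref{small}), the condition
$v_Q\le\tau$ gives $p\ge a_k^2/(2\tau)$. The integral in (\ref{charge}) then runs
over $u^4a_k^2/(24\tau)\le y\le u^4/12$, and the same bounds on the integrand
apply.
\end{proof}

\begin{lemma}\label{max}
Let $M_\tau=\max_{i<j}(S_j-S_i)/\max(t_j-t_i,\tau)^{1/2}$. For all $\tau\ge0$,
\begin{align*}
P(M_\tau<u)\ge\exp\left\{-(1+Cu^{-1/2})N(u,\tau)\bar\Phi(u)\right\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathcal E(u,\tau)$ be the event that $Z_{ij}<u$ whenever $t_j-t_i\ge\tau$.
It contains the intersection of the events $A_Q^c$ with $v_Q\ge\tau/b$. All of
these events are decreasing in the signs. By the inequality of \citet{h60}, an
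intersection of decreasing events has probability at least the product of their
probabilities. Lemma \ref{square} gives $P(A_Q)\le1/u$, so
\begin{align}\label{harris}
-\log P(\mathcal E(u,\tau))\le(1+C/u)\sum_{Q:\,v_Q\ge\tau/b}P(A_Q)
\le(1+Cu^{-1/2})N(u,\tau)\bar\Phi(u).
\end{align}
The last step uses Lemma \ref{square}(a), (\ref{large}) and (\ref{concave}). This
proves the case $\tau=0$.

For $\tau>0$ and $m\ge0$, let $\tau_m=2^{-m}\tau/(1+1/u)$ and $u_m^2=2^m(u^2+u)$.
A pair with $\tau_{m+1}\le t_j-t_i<\tau_m$ and $S_j-S_i\ge u\sqrt\tau$ has
$Z_{ij}\ge u_m$. Hence
\begin{align*}
\{M_\tau<u\}\supset\mathcal E(u,\tau_0)\cap
\bigcap_{m\ge0}\mathcal E(u_m,\tau_{m+1}).
\end{align*}
By (\ref{concave}), $N(u,\tau_0)\le(1+1/u)N(u,\tau)$ and
$N(u_m,\tau_{m+1})\le C8^mN(u,\tau)$. Also
$\bar\Phi(u_m)\le\bar\Phi(u)\exp(-2^mu/2)$. Harris's inequality and
(\ref{harris}) complete the proof.
\end{proof}

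\begin{proof}[Proof of Theorems \ref{lf} and \ref{trunc}]
Represent $Y_i$ as $q_i(V_i)$, where $q_i$ is its quantile function given $X_i$,
and the $V_i$ are independent uniform variables, independent of the covariates.
Condition (\ref{null}) says that $Y_i$ is conditionally stochastically larger
than $-Y_i$, so $q_i(p)\ge-q_i(1-p)$ for almost every $p$. In particular,
$q_i(p)\ge0$ for almost every $p>1/2$. Define
\begin{align*}
Y_i^*=\begin{cases}\min(q_i(V_i),0),&V_i<1/2,\\
-\min(q_i(1-V_i),0),&V_i>1/2.\end{cases}
\end{align*}
Then $Y_i^*$ is symmetric given $X_i$, and $Y_i^*\le Y_i$ and $|Y_i^*|\le|Y_i|$
almost surely.

Order the observations by $X_i$, breaking ties by index. Condition on the $X_i$
and on $a_i=|Y_i^*|$, and write $Y_i^*=-a_i\xi_i$ with independent fair signs. Let
$\tau=n\underline\sigma_n^2$. An interval $B$ with
$\hat\sigma(B)\ge\underline\sigma_n$ satisfies
\begin{align*}
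-\sum_{X_i\in B}Y_i\le-\sum_{X_i\in B}Y_i^*,\qquad
\sum_{X_i\in B}Y_i^2\ge\max\Big(\sum_{X_i\in B}a_i^2,\ \tau\Big).
\end{align*}
Thus $R_n\le\max(M_\tau,0)$. Since $e^{-\bar\Phi}\ge\Phi$ and $N(u,\tau)\le3n$,
Lemma \ref{max} gives the first claim of Theorem \ref{lf}.

That claim implies $\inf_PP(R_n\le u)\ge\Phi(u)^{3n}-o(1)$ uniformly in
$u\ge(\log n)^{1/2}$. For smaller $u$, $\Phi(u)^{3n}\to0$ uniformly. The reverse
inequality is Theorem \ref{limit}, proved below, with $Y_i=\pm1$.

For Theorem \ref{trunc}, define $u^*$ in the same way as $\hat u$, with
$N(u,\tau)$ in place of $\hat N_n(u)$. It is fixed by the conditioning, and
$u^*\le\hat u$ because $N(u,\tau)\le\hat N_n(u)$. By Lemma \ref{max},
\begin{align*}
P(R_n\ge\hat u)\le P(M_\tau\ge u^*)\le1-(1-\alpha)^{1+C\underline u^{-1/2}}
\le\alpha(1+C\underline u^{-1/2}).
\end{align*}
\end{proof}

We now turn to Theorem \ref{limit} and impose its conditions. By a monotone
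transformation, we may take $X_i$ to be uniform on $[0,1]$. Relabel the data so
that $X_1<\cdots<X_n$. The following local law of large numbers replaces
smoothness conditions on the conditional moments.

\begin{lemma}\label{lln}
Let $\varphi(Y)$ be integrable, with conditional mean $\mu(X)$, where $(X,Y)$ is a
generic observation. Let $\ell\to\infty$ with $\ell/n\to0$, and let $d_k$ be the
maximum of $|\sum_{i<l\le j}\varphi(Y_l)-(j-i)\mu(X_k)|$ over $0\le i<j\le n$ with
$|i-k|,|j-k|\le\ell$. Then $E\sum_kd_k=o(n\ell)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Truncate $\varphi$, and approximate the conditional mean of the
truncated variable in $L^1$ by a continuous function $f$. This gives
$\varphi(Y)=f(X)+\eta+e$, where $\eta$ is bounded, $E(\eta|X)=0$ and
$E|e|\le\delta$. Also $E|\mu(X)-f(X)|\le\delta$. The terms $e$ and $\mu-f$
contribute at most $C\delta n\ell$ to $E\sum_kd_k$. The terms $\eta$ contribute
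$O(n\sqrt\ell)$, by Doob's inequality given the covariates. The differences
$f(X_l)-f(X_k)$ contribute $o(n\ell)$, because $f$ is uniformly continuous and
$\max_k|X_k-k/n|\to0$ in probability. Let $\delta\to0$.
\end{proof}

Let $u=u_n$ satisfy $n\bar\Phi(u)\to\zeta\in(0,\infty)$, so that
$u^2\sim2\log n$. Write $Y_k=-a_k\xi_k$ with $a_k=|Y_k|$. Put $\psi=m_4/m_2$, with
$\psi=0$ where $m_2=0$. For fixed $0<y_1<y_2<\infty$, let $\mathcal Q$ be the
family of occupied squares with $y_1\le v_Q/u^4\le y_2$, and let
\begin{align*}
G(x)=\frac14\int_{y_1}^{y_2}y^{-2}e^{-\psi(x)/(12y)}\,dy,\qquad
\rho(y_1,y_2)=E[m_2(X)G(X)].
\end{align*}
Direct integration shows that $\rho(y_1,y_2)\to\rho_\gamma$ as $y_1\to\gamma/4$
and $y_2\to\infty$.

\begin{lemma}\label{middle}
We have $n^{-1}\sum_{Q\in\mathcal Q}w_Qe^{-H_Q}\to\rho(y_1,y_2)$ in probability.
The same limit holds for a subfamily $\mathcal G\subset\mathcal Q$, determined by
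the $X_k$ and $a_k$, with the following properties for large $n$. Each
$Q\in\mathcal G$ satisfies the conditions of Lemma \ref{square}(b) with a
nonrandom $\delta=\delta_n\to0$, and all pairs $(i,j)$ with $(t_i,t_j)\in Q$ lie
within one block of at most $u^5$ consecutive indices.
\end{lemma}

\begin{proof}
For $0<\omega<1$, let $\ell=\lceil\omega^{-2}u^4\rceil$. Call $k$ \emph{good} if
$\ell<k\le n-\ell$, $m_2(X_k)\ge\omega$, $m_4(X_k)\le1/\omega$, and
$d_k\le\omega^3u^4$ for both $\varphi(y)=y^2$ and $\varphi(y)=y^4$. For fixed
$\omega$, Lemma \ref{lln} shows that the expected fraction of indices failing the
last condition tends to zero. Also $a_k=0$ almost surely when $m_2(X_k)=0$. We can
therefore let $\omega=\omega_n\to0$ so slowly that $\omega\ge1/\log u$ and the
expected fraction of indices that have $a_k>0$ and are not good tends to zero.
Since $EY^2<\infty$,
\begin{align}\label{bad}
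\sum_{k\text{ not good}}a_k^2=o_P(n).
\end{align}

Let $k$ be good. All estimates that follow are uniform in such $k$. We have
$\psi(X_k)\le\omega^{-2}\le(\log u)^2$. Both $t_{k+\ell}-t_k$ and $t_k-t_{k-\ell}$
exceed $u^4/(2\omega)$. For $k-\ell\le i<j\le k+\ell$,
\begin{align}\label{local}
a_j^4\le2\omega^3u^4,\qquad
\Big|\sum_{i<l\le j}a_l^4-\psi(X_k)(t_j-t_i)\Big|\le2\omega u^4.
\end{align}
Suppose that $k$ is in the core of $Q\in\mathcal Q$. Both sides of $Q$ then lie
inside $(t_{k-\ell},t_{k+\ell})$, and $2\ell+1\le u^5$. In this range
$x_l^4\le a_l^4/(y_1^2u^4)=o(1)$. Since $\Delta=O(u^{8/3})$, (\ref{local}) shows
that the sum of $x_l^4$ over the steps meeting $J\cup J'$ is $o(1)$. By
(\ref{hbound}) and (\ref{local}),
\begin{align}\label{Hgood}
H_Q=(1+o(1))\frac{u^4\psi(X_k)}{12v_Q}+o(1)=O((\log u)^2).
\end{align}
So the family $\mathcal G$ of squares in $\mathcal Q$ whose core contains a good
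index has the two stated properties.

Now write
\begin{align*}
\sum_{Q\in\mathcal Q}w_Qe^{-H_Q}=\sum_ka_k^2G_k,\qquad
G_k=\sum_{Q\in\mathcal Q:\,k\in\text{core}}\frac{u^4\Delta^2}{4v_Q^3}e^{-H_Q}.
\end{align*}
By (\ref{geom}), the squares in $G_k$ lie in the region
\begin{align*}
y_1/b\le z/u^4\le by_2,\qquad s-z/D\le t_k\le t+z/D,
\end{align*}
where $z=t-s$. Integrating over this region gives $G_k\le C/y_1$ for every $k$. If
$k$ is good, these squares also cover the region
\begin{align*}
by_1\le z/u^4\le y_2/b,\qquad s+z/D<t_k<t-z/D.
\end{align*}
Indeed, the square containing such a point has side of order $u^{8/3}$, while the
steps nearby have length $o(u^2)$ by (\ref{local}). It is therefore occupied. It
belongs to $\mathcal Q$ by (\ref{geom}), and its core contains $k$ because
$\Delta\le z/D$. At fixed $z$, both regions have width $(1+o(1))z$. Also
$e^{-H_Q}=\exp\{-u^4\psi(X_k)/(12z)\}+o(1)$ by (\ref{Hgood}). Hence
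$G_k=G(X_k)+o(1)$ for good $k$.

The first limit now follows from (\ref{bad}) and the law of large numbers for
$Y^2G(X)$. The sum over $\mathcal G$ lies between $\sum_{k\text{ good}}a_k^2G_k$
and the sum over $\mathcal Q$, so it has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
It suffices to show that $P(R_n<u)\to\exp(-\zeta\rho_\gamma)$ for each $\zeta$.
Uniformity then follows from monotonicity, and the Gumbel form follows from
$\bar\Phi(u)\sim\Phi'(u)/u$. Let $P_a$ denote probability given the $X_k$ and
$a_k$. Let $\tau=n\underline\sigma_n^2$, so that $\tau/u^4\to\gamma/4$.

For a lower bound, note that $\mathcal E(u,\tau)$ implies $R_n<u$. The first
inequality in (\ref{harris}), Lemma \ref{square}(a) and (\ref{large}) give
\begin{align*}
-\log P_a(R_n<u)\le\bar\Phi(u)\sum_{Q:\,v_Q\ge\tau/b}w_Qe^{-H_Q}+o(1).
\end{align*}
By (\ref{large}), the squares with $v_Q>y_2u^4$ contribute at most
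$C\sum_ka_k^2/y_2$ to the sum. If $\gamma>0$, take $y_1<\gamma/4$, so that
eventually no square with $v_Q<y_1u^4$ appears. If $\gamma=0$, such squares
contribute at most
\begin{align*}
Cn\left\{E\left[e^{-Y^2/(24y_1)}I(Y\ne0)\right]+o_P(1)\right\}
\end{align*}
by (\ref{small}), and the expectation tends to zero with $y_1$. Apply Lemma
\ref{middle} to the remaining squares, and let $y_1\to\gamma/4$ and
$y_2\to\infty$. This gives $\liminf P(R_n<u)\ge\exp(-\zeta\rho_\gamma)$.

For an upper bound, take $y_1>\gamma/4$ and consider the events $A_Q^-$,
$Q\in\mathcal G$. Call two squares neighbors if their blocks of indices overlap.
Each event is independent of the family of events of its non-neighbors. Theorem 1
of \citet{agg89} then gives
\begin{align}\label{stein}
\Big|P_a(\text{no }A_Q^-\text{ occurs})
-\exp\Big(-\sum_{Q\in\mathcal G}P_a(A_Q^-)\Big)\Big|\le b_1+b_2.
\end{align}
Here $b_1$ sums $P_a(A_Q^-)P_a(A_{Q'}^-)$ over ordered pairs of neighbors,
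including $Q=Q'$, and $b_2$ sums $P_a(A_Q^-\cap A_{Q'}^-)$ over ordered pairs of
distinct neighbors.

We bound both by summing over individual intervals. Each $(t_i,t_j)$ belongs to at
most one square, so at most $Cnu^{15}$ quadruples $(i,j,i',j')$ arise from
neighbors. Hoeffding's inequality gives $b_1\le Cnu^{15}e^{-u^2}$. Two distinct
squares have disjoint first sides or disjoint second sides. Points of the reduced
squares therefore differ, in one coordinate, by at least $\epsilon$ times the
smaller side length, which is at least $\epsilon y_1u^4/(4D)$. The intervals have
variance at most $2y_2u^4$. The correlation $\varrho$ of $Z_{ij}$ and $Z_{i'j'}$
is the variance of the overlap divided by the geometric mean of the two
variances, so $\varrho^2\le1-\epsilon y_1/(8y_2D)$. Hoeffding's inequality for the
sum gives
\begin{align*}
P_a(Z_{ij}\ge u,\ Z_{i'j'}\ge u)\le e^{-u^2/(1+\varrho)}
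\le e^{-u^2/2-cu^{2/3}},
\end{align*}
where $c>0$ depends only on $\epsilon$, $y_1$ and $y_2$. Since
$n=O(ue^{u^2/2})$, we get $b_1+b_2\to0$. By (\ref{stein}) and Lemmas
\ref{square}(b) and \ref{middle},
\begin{align*}
P_a(\text{no }A_Q^-\text{ occurs})
\le\exp\{-\zeta(1-\epsilon)^2\rho(y_1,y_2)\}+o_P(1).
\end{align*}

If some $A_Q^-$ occurs, there is an interval $B$ with $Z(B)\ge u$ and
$n\hat\sigma^2(B)\ge y_1u^4(1-Z(B)^2/n)$. By Hoeffding's inequality,
$\max_BZ(B)\le3(\log n)^{1/2}$ with probability tending to one. On that event,
$n\hat\sigma^2(B)\ge\tau$ for large $n$, and so $R_n\ge u$. Letting
$\epsilon\to0$, $y_1\to\gamma/4$ and $y_2\to\infty$ gives
$\limsup P(R_n<u)\le\exp(-\zeta\rho_\gamma)$.

It remains to show that $\hat\rho\to\rho_0$ in probability. Draw $k$ uniformly
from $\{1,\ldots,n\}$, so that $X_k$ has the law of $X$. By Lemma \ref{lln}, the
averages of $Y^2$, $Y^4$ and $I(Y\ne0)$ over the block containing $k$ differ by
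$o_P(1)$ from their conditional means at $X_k$. By the Cauchy-Schwarz inequality,
the square of the first average divided by the second is at most the third. This
ratio is therefore bounded by one, and it differs by $o_P(1)$ from
$m_2(X_k)^2/m_4(X_k)$, including where $m_2(X_k)=0$. Bounded convergence and the
law of large numbers finish the proof.
\end{proof}

\end{document}
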